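# The Log-Concavity Defect of 2-Wasserstein Barycenters of Nearly Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the $2$-Wasserstein barycenter ($2$-WB) of log-concave distributions is log-concave. In dimension $d\ge2$ this is false, as uniform distributions on convex sets show. We ask whether it becomes true for well-conditioned inputs, that is, for densities $e^{-V}$ with $(1-\varepsilon)I\preceq D^2V\preceq(1+\varepsilon)I$. It does not: for every $\varepsilon>0$, the midpoint of the standard Gaussian and one such distribution can have arbitrarily many modes. However, the failure is smaller than every power of $\varepsilon$. For fixed $d\ge2$ and small $\varepsilon$, the largest possible distance from the $2$-WB of a collection of such inputs to the log-concave class is $\exp(-\Theta(\varepsilon^{-2}))$. This holds in $W_2$, in total variation and in relative entropy. Log-concavity is preserved exactly if, in addition, each $\nabla V$ stays within a small constant of a translation and each $D^2V$ has Lipschitz constant at most $\exp(c\varepsilon^{-2})$. The first condition cannot be dropped, and the second is sharp up to the value of $c$. For $p\neq2$, three well-conditioned Gaussians on the line can already have a $p$-WB at $W_2$-distance at least $c_p\varepsilon^{7/4}$ from the unimodal distributions.

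## 1 Introduction

When the observations in a statistical problem are themselves distributions, one would like their average to keep the shape they have in common. A standard average is the Wasserstein barycenter [1, 9]. Let $\mathcal W_p(\mathbb R^d)$ be the space of distributions with finite $p$th moment, with the metric $W_p$. A *$p$-Wasserstein barycenter* ($p$-WB) of $\mathfrak m\in\mathcal W_p(\mathcal W_p(\mathbb R^d))$ is a minimizer of
$$\mu\mapsto\int W_p^p(\mu,\nu)\,d\mathfrak m(\nu).$$

Zobel and Munk [16] determined which families of $\phi$-unimodal distributions are preserved by $p$-WBs. In particular, log-concavity is preserved for $(p,d)=(2,1)$ and for no other pair. We study how much of their positive result survives in dimension $d\geq2$ when the inputs are close to a Gaussian.

### 1.1 The log-concavity defect

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|$ for the supremum norm on $\mathbb R^d$, and $\gamma$ for the standard Gaussian distribution. An absolutely continuous distribution is *unimodal* if it has a quasi-concave density.

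**Definition 1.1.** For $0<\varepsilon\le\frac12$, let $\mathcal G_\varepsilon$ be the set of distributions on $\mathbb R^d$ with a density $e^{-V}$ such that $V\in C^1$ and $\nabla V-\mathrm{id}$ is $\varepsilon$-Lipschitz.

For smooth $V$ this means $(1-\varepsilon)I\preceq D^2V\preceq(1+\varepsilon)I$. After a common dilation, the definition covers all Hessian bounds with ratio $(1+\varepsilon)/(1-\varepsilon)$.

Let $\mathsf D$ denote any one of $W_2$, the total variation distance $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and the relative entropy $\mathrm{KL}(\mu,\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu$.

**Definition 1.2.** The *log-concavity defect* is
$$\operatorname{def}_{\mathsf D}(\varepsilon,d):=\sup_{\mathfrak m}\ \inf_{\nu\text{ log-concave}}\mathsf D(\mu^*,\nu),$$
where $\mathfrak m\in\mathcal W_2(\mathcal W_2(\mathbb R^d))$ is supported on $\mathcal G_\varepsilon$ and $\mu^*$ is its unique $2$-WB.

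By [16, Corollary 1.14], the defect vanishes for $d=1$.

### 1.2 The order of the defect

Our main theorem determines the logarithm of the defect up to constant factors.

**Theorem 1.3.** *Let $d\ge2$. There are an absolute constant $C$ and constants $c,\varepsilon_0>0$ depending only on $d$ such that, for $0<\varepsilon\le\varepsilon_0$ and $\mathsf D\in\{W_2,\mathrm{TV},\mathrm{KL}\}$,*
$$e^{-C/\varepsilon^2}\le\operatorname{def}_{\mathsf D}(\varepsilon,d)\le e^{-c/\varepsilon^2}.$$
*In the upper bound, the log-concave approximation can be chosen in $\mathcal G_{1/2}$.*

The upper bound is uniform in the number of inputs and in their weights. The lower bound needs only two inputs, one of them Gaussian. We call the equal-weight $2$-WB of two distributions their *midpoint*.

**Theorem 1.4.** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $d\ge2$ and $0<\varepsilon\le\varepsilon_0$. Consider the probability distributions $e^{-w}\gamma$ with $w$ smooth and $\|w\|+\|\nabla w\|+\|D^2w\|\le\varepsilon$, and let $\mu^*$ be the midpoint of $\gamma$ and $e^{-w}\gamma$.*

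a) *For some such $w$ with $\|D^3w\|\le e^{C/\varepsilon^2}$, the midpoint is not unimodal, and $\mathsf D(\mu^*,\nu)\ge e^{-C/\varepsilon^2}$ for every log-concave $\nu$ and each choice of $\mathsf D$.*

b) *For every $m\in\mathbb N$ there is such a $w$ for which the density of $\mu^*$ has at least $m$ strict local maxima.*

Both theorems are proved in Section 4. The exponent has the following origin. If $T_i$ are the optimal maps from $\mu^*$ to the inputs $e^{-V_i}$, then the potential of $\mu^*$ is the average of $V_i\circ T_i-\log\det DT_i$. The matrices $DT_i$ average to $I$, so the average log-determinant is quadratic in $\varepsilon$. Its Hessian can gain a term of order $\varepsilon^2$ from each dyadic scale. About $\varepsilon^{-2}$ scales are therefore needed to overcome the convexity of $|x|^2/2$.

### 1.3 Exact preservation of log-concavity

If the inputs have no structure at such small scales and have similar tails, the defect disappears.

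**Theorem 1.5.** *For every $d$ there are $c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Let $\mathfrak m\in\mathcal W_2(\mathcal W_2(\mathbb R^d))$ be supported on translates of distributions $e^{-w}\gamma$, where $w\in C^2$ satisfies*
$$\|D^2w\|\le\varepsilon,\qquad\|\nabla w\|\le c,\qquad\operatorname{Lip}(D^2w)\le e^{c/\varepsilon^2}.$$
*Then the $2$-WB of $\mathfrak m$ belongs to $\mathcal G_{1/2}$. In particular, it is log-concave.*

The proof is in Section 2. By Theorem 1.4 a), the third condition is sharp up to the value of $c$. The second condition cannot be replaced by further smoothness.

**Proposition 1.6.** *Let $d\ge2$, $0<\varepsilon\le\frac12$, $k\ge3$ and $\tau>0$. There is a distribution $e^{-V}\in\mathcal G_\varepsilon$ with $\|D^jV\|\le\tau$ for $3\le j\le k$ whose midpoint with $\gamma$ is not log-concave.*

### 1.4 Other exponents

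Exponential smallness is special to the quadratic cost.

**Proposition 1.7.** *Let $d=1$ and $p\in[1,\infty)\setminus\{2\}$. There is $c_p>0$ such that, for all small $\varepsilon$, some three Gaussians in $\mathcal G_\varepsilon$ have an equal-weight $p$-WB at $W_2$-distance at least $c_p\varepsilon^{7/4}$ from every unimodal distribution.*

### 1.5 Prior work

On the line, displacement convexity of the log-concave class is due to Malamut [10] and to Matsuda and Wong [11]. The extension to arbitrary barycenters is in [16]. The multivariate counterexample used in [16] is that of Santambrogio and Wang [14], who found two convex sets whose uniform distributions have an interpolant with non-convex support. Smoothing their example gives strongly log-concave counterexamples, but with no control of the condition number.

On the positive side, Han and Zhu [8] and Gozlan, Malamut and Waldspurger [7] proved sharp Poincaré and Talagrand inequalities, respectively, along geodesics between two strongly log-concave distributions. These results do not decide log-concavity. Theorem 1.4 shows that they cannot be explained by log-concavity of the interpolant, however well-conditioned the endpoints are. We know of no earlier upper or lower bound of the type in Theorem 1.3.

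Higher regularity is known for entropically penalized barycenters [3], and Hölder stability in $W_2$ is known for unpenalized ones under geometric assumptions [2]. We do not assume or prove smoothness of the barycenter in Theorem 1.3. Instead, we compare it in relative entropy with the barycenter of regularized inputs.

Several ingredients adapt known ideas. Lemma 2.1 d) is a variant of the Ornstein–Uhlenbeck Schauder estimates of Da Prato and Lunardi [5]. The first step of Lemma 3.1 is the argument behind the variance inequality of [4, Theorem 6]. Multiplying a harmonic polynomial by a sum of dyadic cutoffs is the classical way to disprove $C^2$ estimates for the Poisson equation [6, Problem 4.9]. The use of three crossing quantile functions for $p\ne2$ comes from [16, Example 5.1].

### 1.6 Statistical applications

As noted in [16], a $2$-WB of univariate log-concave density estimates needs no projection back onto the log-concave class. For $d\ge2$, no bound $\varepsilon>0$ on the conditioning makes the projection unnecessary. For small $\varepsilon$, however, Theorem 1.3 shows that the $W_2$ projection and the maximum likelihood projection each cost at most $e^{-c/\varepsilon^2}$ in their own criterion. Since relative entropy is additive over independent samples, $o(e^{c/\varepsilon^2})$ observations cannot distinguish the barycenter from a strongly log-concave distribution.

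### 1.7 Structure of the paper

Section 2 constructs the barycenter of regular inputs and proves Theorem 1.5. Section 3 shows that this barycenter is stable in relative entropy. Section 4 proves Theorems 1.3 and 1.4, and Section 5 proves Propositions 1.6 and 1.7. Section 6 discusses what remains open. The Appendix contains the proof of a technical lemma.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

## 2 Barycenters of regular inputs

### 2.1 Known facts

Weights $\lambda_1,\dots,\lambda_n$ are positive and sum to one. We abbreviate $\mathbb E\,a_i:=\sum_i\lambda_ia_i$. Translating the $i$th input by $m_i$ translates the $2$-WB by $\mathbb E\,m_i$. We use the following results.

**(F1)** [1, Propositions 3.5 and 3.8, Theorem 5.1]. Distributions $\mu_1,\dots,\mu_n\in\mathcal W_2(\mathbb R^d)$ with bounded densities have a unique $2$-WB, and it has a bounded density. An absolutely continuous $\mu\in\mathcal W_2(\mathbb R^d)$ is this $2$-WB if and only if there are convex $\varphi_i:\mathbb R^d\to\mathbb R$ with $(\nabla\varphi_i)_\#\mu=\mu_i$ such that $\mathbb E\varphi_i\le|x|^2/2$ everywhere, with equality $\mu$-a.e.

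**(F2)** [12, Theorem 4.4], [15, Section 4.1]. A convex $\varphi:\mathbb R^d\to\mathbb R$ has a second-order expansion a.e. Its pointwise Hessian $M$ is the density of the absolutely continuous part of its distributional Hessian, and the singular part is positive semidefinite. If $\nabla\varphi$ pushes a density $\rho$ to a density $\rho'$, then $\rho=\rho'(\nabla\varphi)\det M$ holds $\rho$-a.e.

**(F3)** [9, Theorem 3 and Proposition 6]. If $\mathfrak m\in\mathcal W_2(\mathcal W_2(\mathbb R^d))$ is supported on absolutely continuous distributions, its $2$-WB is unique. It is almost surely the $W_2$-limit of the $2$-WBs of an i.i.d. sample from $\mathfrak m$.

**(F4)** For $\nu\in\mathcal G_{1/2}$ we have $W_2^2(\mu,\nu)\le4\,\mathrm{KL}(\mu,\nu)$ [13]. For arbitrary densities $\rho,\rho'$, both $2\,\mathrm{TV}^2(\rho,\rho')$ and $\int(\sqrt\rho-\sqrt{\rho'})^2$ are at most $\mathrm{KL}(\rho,\rho')$.

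The set $\mathcal G_{1/2}$ is weakly closed. Indeed, a tight sequence in it has bounded modes, so the Arzelà–Ascoli theorem applies to the potentials and their gradients, and the densities have a common Gaussian majorant.

### 2.2 A seminorm of Zygmund type

Fix $\eta\in(0,1]$ and set
$$\omega(r):=r\min\{1,(r/\eta)^{1/2}\},\qquad L:=\int_0^1\frac{\omega(r)}{r^2}\,dr=2+\log\frac1\eta .$$
Write $\Delta_hg=g(\cdot+h)-g$ and $\Delta_h^2g=\Delta_hg+\Delta_{-h}g$. For bounded continuous $g$, possibly tensor-valued, define
$$[g]:=\sup_{0<|h|\le1}\left(\frac{\|\Delta_hg\|}{|h|^{3/4}}+\frac{\|\Delta_h^2g\|}{\omega(|h|)}\right).$$
Let $N=x\cdot\nabla-\sum_j\partial_{jj}$ be the Ornstein–Uhlenbeck operator, acting componentwise.

**Lemma 2.1.** *The following statements hold with constants independent of $\eta$.*

a) *$[fg]\le C(\|f\|[g]+[f]\|g\|+[f][g])$.*

b) *If $g\in C^1$, $\|Dg\|\le b$, and $\|\Delta_hDg\|\le b(|h|/\eta)^{1/2}$ for $|h|\le\eta$, then $[g]\le Cb$.*

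c) *If $[g]<\infty$, then $g\in C^1$ and $\|Dg\|\le CL[g]$.*

d) *If $[g]<\infty$, then*
$$\mathcal Rg(x):=\int_0^1\!\!\int g\big(rx+\sqrt{1-r^2}\,y\big)\,d\gamma(y)\,dr$$
*is a $C^2$ solution of $(N+1)\mathcal Rg=g$, and*
$$\|\mathcal Rg\|\le\|g\|,\qquad\|D\mathcal Rg\|+\|D^2\mathcal Rg\|+[D^2\mathcal Rg]\le C[g].$$
*If $g$ is a gradient field, then so is $\mathcal Rg$.*

The proof is in the Appendix. The factor $L$ appears only in c). We will use c) once, for a term of size $\varepsilon^2$.

### 2.3 Construction of the barycenter

For matrices with $|M|\le\frac12$, put
$$H(M):=\operatorname{tr}M-\log\det(I+M).$$
This function is smooth, and $H(0)=0$, $DH(0)=0$.

**Proposition 2.2.** *There are $a\in(0,\frac14]$ and $K\ge1$, depending only on $d$, with the following property. Let $0<\varepsilon\le a/K$ and $\eta\in(0,1]$. Let $\mu_i\propto e^{-w_i}\gamma$, $i=1,\dots,n$, where $w_i\in C^2$ and*
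$$\|\nabla w_i\|\le a,\qquad\|D^2w_i\|\le\varepsilon,\qquad\operatorname{Lip}(D^2w_i)\le\varepsilon/\eta .$$
*Then, for any weights, the $2$-WB is proportional to $e^{-u}\gamma$, where $u\in C^2$ and*
$$\|\nabla u\|\le1,\qquad\|D^2u\|\le C(\varepsilon+L\varepsilon^2).\tag{1}$$
*The optimal maps $T_i=\nabla\varphi_i$ from the $2$-WB to $\mu_i$ are $C^2$, and the potentials can be normalized so that*
$$\mathbb E\varphi_i=|x|^2/2,\qquad\|DT_i-I\|+\|D^2T_i\|\le K\varepsilon .\tag{2}$$

*Proof.* We choose $K$ and $a$ below. Put $b=K\varepsilon$, so that $\varepsilon\le b\le a\le\frac14$. Let $\mathcal K$ be the set of $n$-tuples of $C^2$ gradient fields $v_i$ with
$$\mathbb Ev_i=0,\qquad\|v_i\|\le4a,\qquad\|Dv_i\|+\|D^2v_i\|+[D^2v_i]\le b .$$
This set is nonempty and convex. By the Arzelà–Ascoli theorem, it is compact for locally uniform $C^2$ convergence.

For $(v_i)\in\mathcal K$, set $T_i=\mathrm{id}+v_i$ and
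$$G_i:=w_i\circ T_i+\tfrac12|v_i|^2+H(Dv_i),\qquad u:=\mathbb EG_i,\qquad v_i':=\mathcal R(\nabla u-\nabla G_i).$$
We show that $(v_i)\mapsto(v_i')$ maps $\mathcal K$ into itself. We have
$$\nabla G_i=F_i+Dv_i\,(F_i+v_i)+Y_i,\tag{3}$$
where
$$F_i=\nabla w_i\circ T_i,\qquad(Y_i)_k=\operatorname{tr}(E_i\,\partial_kDv_i),\qquad E_i=I-(I+Dv_i)^{-1}.$$
In the next estimates, $C$ does not depend on $K$ or $a$. The chain rule gives
$$\|F_i\|\le a,\qquad\|DF_i\|\le C\varepsilon,\qquad\operatorname{Lip}(DF_i)\le C\varepsilon/\eta.$$
The first derivatives of $v_i$, $Dv_i$ and $E_i$ are bounded by $Cb$ and are $\frac34$-Hölder with constant $Cb$. Lemma 2.1 b) therefore yields
$$[F_i]\le C\varepsilon,\qquad[v_i]+[Dv_i]+[E_i]\le Cb .$$
Since also $\|E_i\|\le Cb$, Lemma 2.1 a) gives
$$\|Dv_i(F_i+v_i)\|+[Dv_i(F_i+v_i)]\le Cab,\qquad\|Y_i\|+[Y_i]\le Cb^2.\tag{4}$$
By (3), (4) and Lemma 2.1 d), there is $C_1=C_1(d)\ge1$ with
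$$\|\nabla G_i\|\le a+C_1ab,\qquad\|Dv_i'\|+\|D^2v_i'\|+[D^2v_i']\le C_1(\varepsilon+ab).$$
Take $K=2C_1$ and $a=1/(4C_1)$. Then $\|\nabla G_i\|\le2a$, so $\|v_i'\|\le4a$, and $C_1(\varepsilon+ab)\le b$. The $v_i'$ are gradient fields with $\mathbb Ev_i'=0$. Hence $(v_i')\in\mathcal K$.

The map is continuous. Convergence in $\mathcal K$ gives bounded pointwise convergence of the $\nabla G_i$, hence pointwise convergence of the $v_i'$, and compactness turns this into convergence in $\mathcal K$. The Schauder–Tychonoff theorem provides a fixed point.

A $C^2$ gradient field satisfies $(N+1)v=\nabla(x\cdot v-\operatorname{div}v)$. At the fixed point, $x\cdot v_i-\operatorname{div}v_i+G_i-u$ is therefore constant. By the definition of $G_i$, this reads
$$\tfrac12|T_i|^2+w_i\circ T_i-\log\det DT_i=\tfrac12|x|^2+u+\text{const}.$$
Each $T_i$ is a diffeomorphism and the gradient of a convex function $\varphi_i$, which we normalize by $\varphi_i(0)=0$. Thus $T_i$ pushes the probability distribution proportional to $e^{-u}\gamma$ to $\mu_i$, and (2) holds. By (F1), this distribution is the $2$-WB.

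Finally, $\|\nabla u\|\le2a$. The first two terms in (3) have derivatives bounded by $C\varepsilon$. For the third, (4) and Lemma 2.1 c) give $\|DY_i\|\le CL\varepsilon^2$. This proves (1). ∎

### 2.4 Proof of Theorem 1.5

For finitely many inputs, translate them and apply Proposition 2.2 with $c\le a$ and $\eta=\varepsilon e^{-c/\varepsilon^2}$. Then
$$L\varepsilon^2=c+\varepsilon^2\big(2+\log(1/\varepsilon)\big),$$
so (1) gives $\|D^2u\|\le\frac12$ when $c$ and $\varepsilon_0$ are small. The general case follows from (F3) and the closedness of $\mathcal G_{1/2}$. ∎

## 3 Stability in relative entropy

The next lemma compares the barycenter just constructed with one about which we know only (F1).

**Lemma 3.1.** *There is $\varepsilon_1=\varepsilon_1(d)>0$ with the following property. Let $\tilde\mu_i=e^{-\tilde V_i}$ satisfy the assumptions of Proposition 2.2 with $\varepsilon\le\varepsilon_1$. Let $\mu_i=e^{-V_i}\in\mathcal G_{1/2}$ satisfy*
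$$\int|V_i-\tilde V_i|\,d\mu_i\le\tau\le1,\qquad i=1,\dots,n.$$
*Then the $2$-WBs $\mu$ and $\tilde\mu$, formed with the same weights, satisfy $\mathrm{KL}(\mu,\tilde\mu)\le C\sqrt\tau$.*

*Proof.* Let $\rho$ and $\tilde\rho$ be the two densities. Let $T_i=\nabla\varphi_i$ be given by (F1), with pointwise Hessians $M_i$. Let $\tilde T_i=\nabla\tilde\varphi_i$ be given by Proposition 2.2, and put $\tilde M_i=D\tilde T_i$ and $b=K\varepsilon$.

By (F4), $W_2^2(\mu_i,\tilde\mu_i)\le4\tau$. The first- and second-order conditions at a maximum of $\mathbb E\varphi_i-|x|^2/2$ give
$$\mathbb ET_i(x)=x,\qquad\mathbb EM_i(x)\preceq I=\mathbb E\tilde M_i(x)\qquad\text{for $\mu$-a.e. }x.\tag{5}$$
It follows that $\tilde\mu_i$, $\tilde\mu$, $\mu_i$ and $\mu$ all have second moments at most $C$.

*Step 1: the maps are close under $\mu$.* Let $\tilde\varphi_i^*$ be the Legendre transform, and put $g_i(x,y)=\tilde\varphi_i(x)+\tilde\varphi_i^*(y)-x\cdot y$. Since $\frac12I\preceq\tilde M_i\preceq2I$,
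$$\tfrac14|y-\tilde T_i(x)|^2\le g_i(x,y)\le|y-\tilde T_i(x)|^2 .$$
For any $\sigma\in\mathcal W_2(\mathbb R^d)$ and any couplings $\pi_i$ of $\sigma$ and $\mu_i$, the identity in (2) gives
$$\mathbb E\int\tfrac12|x-y|^2\,d\pi_i=\mathbb E\int\big(\tfrac12|y|^2-\tilde\varphi_i^*\big)\,d\mu_i+\mathbb E\int g_i\,d\pi_i .$$
The last term is therefore smallest for $\sigma=\mu$ and the optimal couplings. Compare with $\sigma=\tilde\mu$ and couplings under which $(\tilde T_i(x),y)$ is optimal between $\tilde\mu_i$ and $\mu_i$. We obtain
$$\mathbb E\int|T_i-\tilde T_i|^2\,d\mu\le16\tau .\tag{6}$$
Since $\tilde T_i^{-1}$ is $2$-Lipschitz,
$$W_2(\mu,\tilde\mu)\le2\,\mathbb E\,W_2\big((\tilde T_i)_\#\mu,\tilde\mu_i\big)\le12\sqrt\tau .\tag{7}$$

*Step 2: the maps are close under $\tilde\mu$.* For $\mu$-a.e. $x$, the convex functions
$$h_i(y)=\varphi_i(y)-\varphi_i(x)-T_i(x)\cdot(y-x)$$
are nonnegative and satisfy $\mathbb Eh_i(y)\le|y-x|^2/2$. Let all $\varphi_i$ be differentiable at $y$, and put $r=|y-x|$. Convexity and nonnegativity give
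$$r|\partial_jh_i(y)|\le h_i(y+re_j)+h_i(y-re_j).$$
Averaging over $i$ and summing over $j$, we get $\mathbb E|T_i(y)-T_i(x)|\le4d\,|y-x|$. Apply this along an optimal coupling of $\mu$ and $\tilde\mu$. With (6), (7) and the Lipschitz bound on $\tilde T_i$, it yields
$$\int\big(\mathbb E|T_i-\tilde T_i|\big)^2\,d\tilde\mu\le C\tau .\tag{8}$$

*Step 3: the Hessians are close on average.* Define
$$S_i:=\tilde M_i^{-1}-(1-b)I,\qquad J_i:=\operatorname{tr}\big(S_i(M_i-\tilde M_i)\big).$$
By (2), $0\preceq S_i\preceq3bI$ and $\|DS_i\|\le C$. Since $S_i\succeq0$, adding the singular part of the Hessian of $\varphi_i$ to $M_i$ can only increase $\int J_i\tilde\rho$. We may then integrate by parts, because $T_i$ grows at most linearly by (F1), while $\tilde\rho$ has Gaussian decay. Using $|\nabla\tilde\rho|\le(1+|x|)\tilde\rho$ and (8), we find
$$\mathbb E\int J_i\tilde\rho\le-\mathbb E\int\operatorname{div}(\tilde\rho S_i)\cdot(T_i-\tilde T_i)\le C\sqrt\tau .\tag{9}$$

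*Step 4: the densities are close.* Let $\kappa_{i1},\dots,\kappa_{id}\ge0$ be the eigenvalues of $\tilde M_i^{-1/2}M_i\tilde M_i^{-1/2}$, and put $Z_i=\sum_j(\sqrt{\kappa_{ij}}-1)^2$. The inequality $\log\kappa\le\kappa-1-(\sqrt\kappa-1)^2$ gives
$$\log\frac{\det M_i}{\det\tilde M_i}\le(1-b)\operatorname{tr}(M_i-\tilde M_i)+J_i-Z_i .$$
Insert this in the Jacobian equations (F2) and average over $i$. By (5), the trace term can be discarded, and
$$\log\frac\rho{\tilde\rho}\le\mathbb E\big(\tilde V_i\circ\tilde T_i-V_i\circ T_i\big)+\mathbb E(J_i-Z_i)\qquad\mu\text{-a.e.}\tag{10}$$
The first term on the right has $L^1(\mu)$-norm at most $C\sqrt\tau$. This follows from the assumption on $V_i-\tilde V_i$, the bound $|\nabla\tilde V_i(y)|\le1+|y|$, and (6).

For the second term, we claim that for small $b$, Lebesgue-a.e.,
$$J_i(\rho-\tilde\rho)\le Z_i\rho+\tfrac12\big(\sqrt\rho-\sqrt{\tilde\rho}\big)^2.\tag{11}$$
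We have $J_i\ge-Cb$ because $M_i\succeq0$. Moreover,
$$|J_i|\le Cb\sum_j|\kappa_{ij}-1|\le Cb\big(\sqrt{Z_i}+Z_i\big).$$
Where $\rho<\tilde\rho/4$, the left side of (11) is at most $Cb\tilde\rho\le4Cb(\sqrt\rho-\sqrt{\tilde\rho})^2$. Elsewhere, $|\rho-\tilde\rho|$ is bounded by both $3\rho$ and $3\sqrt\rho\,|\sqrt\rho-\sqrt{\tilde\rho}|$, so the left side is at most
$$Cb\big(\sqrt{Z_i\rho}\,\big|\sqrt\rho-\sqrt{\tilde\rho}\big|+Z_i\rho\big).$$
In both cases (11) follows once $\varepsilon_1$ is small.

Integrating (10) against $\mu$ and using (9) and (11), we obtain
$$\mathrm{KL}(\mu,\tilde\mu)\le C\sqrt\tau+\tfrac12\int\big(\sqrt\rho-\sqrt{\tilde\rho}\big)^2 .$$
The left side is thus finite, and by (F4) the last term can be absorbed into it. ∎

## 4 Main theorem

Let $B_r$ be the open ball of radius $r$ about the origin. Fix an even function $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$.

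### 4.1 Proof of the upper bound in Theorem 1.3

First consider finitely many inputs $\mu_i\in\mathcal G_\varepsilon$, translated so that their modes are at the origin. Then $\mu_i\propto e^{-w_i}\gamma$, where $|\nabla w_i(x)|\le\varepsilon|x|$ and $|w_i(x)|\le\varepsilon|x|^2/2$.

Let $\gamma_\eta$ be the density of $\mathcal N(0,\eta^2I)$. For a small constant $\theta=\theta(d)\in(0,1)$, set
$$R=\theta/\varepsilon,\qquad\eta=e^{-R^2},\qquad\tilde w_i=\big(\chi(\cdot/R)\,w_i\big)*\gamma_\eta .$$
With $C$ independent of $\theta$,
$$\|\nabla\tilde w_i\|\le C\theta,\qquad\|D^2\tilde w_i\|\le C\varepsilon,\qquad\|D^3\tilde w_i\|\le C\varepsilon/\eta,\qquad L\varepsilon^2=2\varepsilon^2+\theta^2 .$$
Choose first $\theta$ and then $\varepsilon_0$ small. Proposition 2.2 applies to $\tilde\mu_i\propto e^{-\tilde w_i}\gamma$ with $C\varepsilon$ in place of $\varepsilon$. By (1), the $2$-WB $\tilde\mu$ of these distributions lies in $\mathcal G_{1/2}$.

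We also have
$$|w_i-\tilde w_i|\le C\eta+|x|^2\mathbf 1_{\{|x|>R\}},\qquad|w_i|,\,|\tilde w_i|\le C+|x|^2/8 .$$
The normalizing constants of $\mu_i$ and $\tilde\mu_i$ are therefore bounded above and below, and they differ by at most $Ce^{-R^2/4}$. The same bounds show that the assumption of Lemma 3.1 holds with $\tau=Ce^{-R^2/4}$. Hence
$$\mathrm{KL}(\mu^*,\tilde\mu)\le Ce^{-\theta^2/(8\varepsilon^2)}.\tag{12}$$

For general $\mathfrak m$, (F3) writes $\mu^*$ as a $W_2$-limit of $2$-WBs of finitely many elements of $\mathcal G_\varepsilon$. By (12) and (F4), their approximations form a tight sequence in $\mathcal G_{1/2}$. Any limit point belongs to $\mathcal G_{1/2}$ and satisfies (12), because relative entropy is jointly weakly lower semicontinuous. The bounds for $W_2$ and $\mathrm{TV}$ follow from (F4). Decreasing $c$ and $\varepsilon_0$ removes the prefactors. ∎

### 4.2 A family of planar transport maps

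Here $d=2$, so all constants are absolute. For small $\delta>0$, put
$$\alpha=1+\delta,\qquad A_t=\operatorname{diag}(1,1+t\delta),\qquad P(x)=-\tfrac1{12}\big(x_1^4-6\alpha x_1^2x_2^2+\alpha^2x_2^4\big).$$
Then $\partial_{11}P=-(x_1^2-\alpha x_2^2)$ and $\partial_{22}P=\alpha(x_1^2-\alpha x_2^2)$, so
$$t\operatorname{tr}(A_t^{-1}D^2P)=\frac{t(1-t)\delta}{1+t\delta}\,(x_1^2-\alpha x_2^2).\tag{13}$$
The construction rests on the fact that (13) vanishes at $t=0$ and $t=1$ but not in between.

Let $n=\lceil6/\delta^2\rceil$, $r=2^{-n}$ and $\ell(x)=\sum_{j=1}^n\chi(2^jx)$. Given $\beta\in[0,1]$, $0<s\le r$, and $\xi\in C_c^\infty(B_2)$ with $\|\xi\|_{C^4}\le1$, define
$$\zeta=\beta P\ell+s^4\xi(\cdot/s),\qquad\psi=\delta\big(\tfrac12x_2^2\,\chi+\zeta\big),\qquad T_t=\mathrm{id}+t\nabla\psi,\qquad\mu_t=(T_t)_\#\gamma .$$
The function $\zeta$ is supported in $B_1$.

**Lemma 4.1.** *For small $\delta$, we have $\|\psi\|_{C^3}\le C\delta$, and $\mu_{1/2}$ is the midpoint of $\gamma$ and $\mu_1$. Moreover, $\mu_1=e^{-w}\gamma$ with $w\in C_c^\infty$ and*
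$$\|w\|+\|\nabla w\|+\|D^2w\|\le C_0\delta,$$
*where $C_0$ is absolute. If $\xi=0$, then $\|D^3w\|\le C2^n$.*

*Proof.* On $B_1$ we have $0\le\ell\le\min\{n,\log_2(2/|x|)\}$ and $|D^k\ell|\le C|x|^{-k}$ for $1\le k\le5$. Also, $\ell=n$ on $B_r$. Since $P$ is a homogeneous quartic, it follows that $\|\zeta\|_{C^3}\le C$ and that, on $B_1$,
$$|D^2\zeta|\le C\Big(|x|^2\log\frac4{|x|}+s^2\Big),\qquad|D^4\zeta|\le C\min\Big\{n,\log\frac4{|x|}\Big\}.$$
In particular, $|D^2\zeta|\,|D^4\zeta|\le C$ and $\|\psi\|_{C^3}\le C\delta$.

For small $\delta$, each $T_t$ with $t\in[0,1]$ is thus a diffeomorphism and the gradient of a convex function. Hence $(\mu_t)$ is the McCann interpolation, and $\mu_{1/2}$ is the midpoint. The density of $\mu_t$ at $T_t(x)$ is $(2\pi)^{-1}e^{-U_t(x)}$, where $U_t=|x|^2/2+\log\det DT_t$. On $B_1$,
$$\log\det DT_t=\log(1+t\delta)+t\delta\operatorname{tr}(A_t^{-1}D^2\zeta)-H(t\delta A_t^{-1}D^2\zeta).\tag{14}$$

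Take $t=1$. By (13), the only terms remaining in $\operatorname{tr}(A_1^{-1}D^2(P\ell))$ contain a derivative of $\ell$. Their derivatives of order $k\le2$ are $O(|x|^{2-k})$. The trace term in (14) therefore has $C^2$-norm at most $C\delta$. The last term in (14) has $C^2$-norm at most
$$C\delta^2\big(\|\zeta\|_{C^3}^2+\sup|D^2\zeta|\,|D^4\zeta|\big)\le C\delta^2 .$$
Outside $B_1$, $\psi$ is $\delta$ times a fixed smooth function. Consequently,
$$w\circ T_1=-x\cdot\nabla\psi-\tfrac12|\nabla\psi|^2+\log\det DT_1$$
is supported in $B_2$ and has $C^2$-norm at most $C\delta$. The first two derivatives of $T_1^{-1}$ are bounded, which gives the estimate for $w$.

If $\xi=0$, then $\|\psi\|_{C^5}\le C2^n$. Each term of $D^3w$ contains at most one derivative of $\psi$ of order four or five, and none of higher order. This gives the last claim. ∎

### 4.3 Proof of Theorem 1.4 and of the lower bound in Theorem 1.3

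First let $d=2$ and take $\delta=\varepsilon/C_0$. Let $f$ be the density of $\mu^*=\mu_{1/2}$, and put
$$U=U_{1/2}-\log(1+\delta/2),\qquad\kappa=\frac{n\delta^2}{4+2\delta}\ge1 .$$
By (13) and (14), for $|x|\le r$,
$$U(x)=\big(\tfrac12+\beta\kappa\big)x_1^2+\big(\tfrac12-\alpha\beta\kappa\big)x_2^2+\tfrac{\delta s^2}2\operatorname{tr}\big(A_{1/2}^{-1}D^2\xi(x/s)\big)-H\big(\tfrac\delta2A_{1/2}^{-1}D^2\zeta\big).\tag{15}$$

*Part a).* Choose $\beta=1$ and $\xi=0$. Then $U(0)=0$, and for small $\delta$,
$$U(0,\pm r)\le-\tfrac12r^2+Cn^2r^4\le-\tfrac14r^2 .$$
The map $T_{1/2}$ is odd and $f(0)\ge c$. With $z=T_{1/2}(0,r)$, we obtain
$$f(\pm z)\ge f(0)+cr^2 .$$
Since $f$ is continuous, $\mu^*$ is not unimodal.

By Lemma 4.1, $f$ is $C$-Lipschitz. Let $\sigma=c'r^2$ with $c'$ small, and let $k(y)=(1-|y|/\sigma)_+$. Then
$$(\mu^**k)(\pm z)\ge(\mu^**k)(0)+cr^6 .$$
If $\nu$ is log-concave, then $\nu*k$ is a continuous log-concave function, because convolution preserves log-concavity. Thus $(\nu*k)(0)\ge\min_\pm(\nu*k)(\pm z)$, and
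$$cr^6\le\|\mu^**k-\nu*k\|\le\min\big\{\mathrm{TV}(\mu^*,\nu),\ W_2(\mu^*,\nu)/\sigma\big\}.$$
Together with (F4), this gives $\mathsf D(\mu^*,\nu)\ge cr^{12}\ge e^{-C/\varepsilon^2}$ for all three choices of $\mathsf D$. The bound on $D^3w$ is part of Lemma 4.1.

*Part b).* Choose $\beta=1/(2\alpha\kappa)$, so that the coefficient of $x_2^2$ in (15) vanishes. Let $\xi(x)=c_m\chi(x)\cos(2\pi mx_2)$, with $c_m>0$ so small that $\|\xi\|_{C^4}\le1$. Keep $\delta$ and $m$ fixed and let $s\to0$.

On $B_1$, the matrix $D^2\zeta(sx)$ equals $s^2$ times a fixed smooth function of $x$. Hence (15) gives
$$s^{-2}U(sx)\longrightarrow b_1x_1^2-b_2\cos(2\pi mx_2)\qquad\text{in }C^2(B_1),$$
with $b_1,b_2>0$. The limit has nondegenerate minima at $(0,j/m)$ for all integers $|j|<m$. These persist for small $s$, and $T_{1/2}$ maps them to strict local maxima of $f$.

For $d>2$, take products with the standard Gaussian on $\mathbb R^{d-2}$. The midpoint is again a product. The bounds on $w$, the failure of unimodality and the number of strict local maxima are unchanged. Projection onto the first two coordinates preserves log-concavity and does not increase $\mathsf D$, so the distance bound also persists.

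This proves Theorem 1.4. Since $\gamma$ and $e^{-w}\gamma$ belong to $\mathcal G_\varepsilon$, it also completes the proof of Theorem 1.3. ∎

## 5 Counterexamples for unbounded gradients and for $p\ne2$

### 5.1 Proof of Proposition 1.6

By taking products, we may assume $d=2$. Let $\delta=\varepsilon/4$, and let $\alpha$ and $A_t$ be as in Section 4.2. Fix a smooth function $\chi_0$ that is compactly supported in $(0,\infty)^2$ and equals $1$ near $(1,1)$. For large $R$, put
$$\Theta(x)=R\Big(\log\frac{x_1}R-\alpha\log\frac{x_2}R\Big),\qquad\zeta=R^{-1/2}\chi_0(\cdot/R)\sin\Theta,\qquad T_t(x)=A_tx+t\nabla\zeta(x).$$
On the support of $\zeta$, every derivative of $\Theta$ of positive order is bounded uniformly in $R$. Hence every derivative of $\zeta$ is $O(R^{-1/2})$. For large $R$, the curve $\mu_t=(T_t)_\#\gamma$ is a McCann interpolation, and every derivative of $T_t^{-1}$ of positive order is bounded uniformly in $R$.

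Up to a constant, the potential of $\mu_t$ is $\frac12|A_t^{-1}y|^2+w_t(y)$, where
$$w_t\circ T_t=-t\,A_t^{-1}x\cdot\nabla\zeta-\tfrac{t^2}2|A_t^{-1}\nabla\zeta|^2+\log\det(I+tA_t^{-1}D^2\zeta).$$
Since $A_t^{-1}x\cdot\nabla\Theta=-R(1-t)\delta/(1+t\delta)$, we obtain
$$w_t\circ T_t=R^{1/2}\,\frac{t(1-t)\delta}{1+t\delta}\,\chi_0(\cdot/R)\cos\Theta+O(R^{-1/2})\qquad\text{in }C^k .$$
For $t=1$, this gives $\|w_1\|_{C^k}\to0$. As $|A_1^{-2}-I|\le\varepsilon/2$, the distribution $\mu_1$ satisfies the required bounds for large $R$.

At $x=(R,R)$ we have $\Theta=0$ and $\partial_1\Theta=1$. There, the gradient of $w_{1/2}\circ T_{1/2}$ is bounded, while $\partial_{11}(w_{1/2}\circ T_{1/2})\to-\infty$. By the chain rule, the smallest eigenvalue of $D^2w_{1/2}$ at the image point tends to $-\infty$. Hence $\mu_{1/2}$ is not log-concave for large $R$. ∎

### 5.2 Proof of Proposition 1.7

Constants in this proof depend on $p$. Let $m_p(a_1,a_2,a_3)$ be the unique minimizer of $y\mapsto\sum_j|y-a_j|^p$, and set $y(z)=m_p(-1,1,z)$. We claim that there are points $z_1<z_2<z_3$, near which $y$ is $C^1$, with
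$$y'(z_2)>\max\{y'(z_1),y'(z_3)\}.\tag{16}$$
For $p=1$, take $-2,0,2$. For $p>1$, write $\jmath(u)=\operatorname{sgn}(u)|u|^{p-1}$. The odd function $y$ is determined by
$$\jmath(z-y)=\jmath(y-1)+\jmath(y+1).$$
By the implicit function theorem, $s\mapsto m_p(-s,s,1)$ is smooth near $0$. It is even, with value $c_0\in(0,1)$ at $0$. By homogeneity, $y(z)-c_0z\to0$ and $y'(z)\to c_0$ as $|z|\to\infty$.

If $p<2$, solving the equation for $z$ shows that $y$ is $C^1$ near $0$ with $y'(0)=1>c_0$. If $p>2$, then $y$ is $C^1$ everywhere and $y'(0)=0$. Since $\int_0^\infty(y'-c_0)=0$, there is then $z_2>0$ with $y'(z_2)>c_0$. In both cases (16) follows.

Let $\delta=\varepsilon/2$ and $r=c_1\sqrt\delta$, and take the inputs
$$\mathcal N(-\delta r,1),\qquad\mathcal N(\delta r,1),\qquad\mathcal N\big(0,(1+\delta)^2\big).$$
They belong to $\mathcal G_\varepsilon$. On the line, $W_p$ is the $L^p$ distance between quantile functions, and $m_p$ is non-decreasing in each argument. The quantile function $Q$ of the $p$-WB is therefore obtained by applying $m_p$ pointwise. With $\Phi$ the standard normal distribution function,
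$$Q(\Phi(x))=x+\delta r\,y(x/r),\qquad Q'(\Phi(x))=\sqrt{2\pi}\,e^{x^2/2}\big(1+\delta y'(x/r)\big).$$
For $x=O(r)$, the exponential factor is $1+O(c_1^2\delta)$. For small $c_1$, (16) thus provides a level $q_0$ and intervals $I_1<I_2<I_3$ of length at least $cr$ such that
$$Q'\ge q_0+c\delta\ \text{ on }I_2,\qquad Q'\le q_0-c\delta\ \text{ on }I_1\cup I_3 .$$

A unimodal $\nu$ has a locally absolutely continuous quantile function $Q_\nu$ with a quasi-convex derivative $q_\nu$ [16, Theorem 1.4]. Either $q_\nu\le q_0$ throughout $I_2$, or $q_\nu>q_0$ throughout one of $I_1$ and $I_3$. On one of the three intervals, $(Q-Q_\nu)'$ therefore has constant sign and modulus at least $c\delta$. It follows that
$$\|Q-Q_\nu\|_{L^2(0,1)}\ge c\,\delta\,r^{3/2}\ge c_p\,\varepsilon^{7/4}.\qquad∎$$

## 6 Discussion

### 6.1 Two obstructions to log-concavity

The examples in Sections 4.2 and 5.1 use one principle in two ways. A perturbation of the transport potential changes the log-density at time $t$, to first order, through the operator
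$$t\big(\operatorname{tr}(A_t^{-1}D^2)-A_t^{-1}x\cdot\nabla\big).$$
At small scales the second-order part dominates, and in the far tails the first-order part does. In either regime, a perturbation can be nearly annihilated at $t=1$ without being annihilated at $t=\frac12$. On the line, these operators are multiples of one another, so neither construction is available.

### 6.2 Dependence on the dimension

The bound in $W_2$ cannot be independent of $d$. Products of the planar example remain in $\mathcal G_\varepsilon$, and marginals of log-concave distributions are log-concave. Hence, for small $\varepsilon$,
$$\operatorname{def}_{W_2}(\varepsilon,d)\ge\sqrt{\lfloor d/2\rfloor}\;e^{-C/\varepsilon^2}.$$
We do not know whether the upper bound holds with an absolute $c$ and a prefactor polynomial in $d$. We have also not determined the best constant in the exponent, the largest admissible gradient bound in Theorem 1.5, or a matching upper bound for $p\ne2$.

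## Appendix: Proof of Lemma 2.1

The function $\omega(r)/r$ is non-decreasing and $\omega(r)/r^{3/2}$ is non-increasing. For $r\le1$ we have $r^{3/2}\le\omega(r)\le r$.

Part a) follows from $|h|^{3/2}\le\omega(|h|)$ and the identity
$$\Delta_h^2(fg)=f\Delta_h^2g+g\Delta_h^2f+\Delta_hf\,\Delta_hg+\Delta_{-h}f\,\Delta_{-h}g .$$
Part b) follows from $\|\Delta_hg\|\le b|h|$ and $\|\Delta_h^2g\|\le|h|\,\|\Delta_hDg\|\le2b\,\omega(|h|)$.

For c) and d), put $g_\sigma=g*\gamma_\sigma$ for $0<\sigma\le1$, where $\gamma_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$. We first show that
$$\|Dg_\sigma\|\le C[g]\,\sigma^{-1},\qquad\|D^kg_\sigma\|\le C[g]\,\omega(\sigma)\,\sigma^{-k}\quad(k=2,3,4).\tag{17}$$
For $|h|>1$, subdivision gives $\|\Delta_hg\|\le2[g]|h|$. The first estimate follows because $D\gamma_\sigma$ has integral zero. We also obtain $\|\Delta_h^2g\|\le4[g]\,\omega(|h|)$ for all $h$. Since $D^2\gamma_\sigma$ is even and has integral zero,
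$$D^2g_\sigma=\tfrac12\int\Delta_h^2g\;D^2\gamma_\sigma(h)\,dh .$$
Together with $\omega(\sigma t)\le(t+t^{3/2})\,\omega(\sigma)$, this proves the case $k=2$. For $k=3,4$, write $\gamma_\sigma=\gamma_{\sigma/\sqrt2}*\gamma_{\sigma/\sqrt2}$ and put the additional derivatives on the second factor.

*Part c).* We have $\partial_\sigma g_\sigma=\sigma\sum_j\partial_{jj}g_\sigma$, so (17) gives
$$\|\partial_\sigma Dg_\sigma\|\le C[g]\,\omega(\sigma)\,\sigma^{-2}.$$
The right side has integral $CL[g]$ over $(0,1)$. Hence $Dg_\sigma$ converges uniformly as $\sigma\to0$, and its limit $Dg$ is bounded by $CL[g]$.

*Part d).* The bound $\|\mathcal Rg\|\le\|g\|$ is immediate. With $r^2+\sigma^2=1$, we have $\mathcal Rg(x)=\int_0^1g_\sigma(rx)\,dr$. By (17), we may differentiate twice under the integral:
$$D^k\mathcal Rg(x)=\int_0^1r^{k-1}(D^kg_\sigma)(rx)\,\sigma\,d\sigma,\qquad k=1,2 .$$
Both derivatives are continuous and bounded by $C[g]$. Writing $\Delta_h^1=\Delta_h$, we also get from (17), for $j=1,2$ and $|h|\le1$,
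$$\|\Delta_h^jD^2\mathcal Rg\|\le C[g]\int_0^1\min\{1,|h|/\sigma\}^j\,\frac{\omega(\sigma)}\sigma\,d\sigma .$$
For $j=1$, the integral is at most $|h|(1+\log(1/|h|))\le C|h|^{3/4}$. For $j=2$, the two monotonicity properties of $\omega$ bound it by
$$\omega(|h|)+|h|^{1/2}\omega(|h|)\int_{|h|}^\infty\sigma^{-3/2}\,d\sigma=3\,\omega(|h|).$$
Thus $[D^2\mathcal Rg]\le C[g]$.

The function $k(r,x)=g_{\sqrt{1-r^2}}(rx)$ satisfies $(N+1)k=\partial_r(rk)$. Integration over $r\in(0,1)$ gives $(N+1)\mathcal Rg=g$. Finally, if $g$ is a gradient field, then every $Dg_\sigma$ is symmetric, and hence so is $D\mathcal Rg$. ∎

## References

1. M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43 (2011), 904–924.
2. G. Carlier, A. Delalande and Q. Mérigot. Quantitative stability of barycenters in the Wasserstein space. arXiv:2209.10217.
3. G. Carlier, K. Eichinger and A. Kroshnin. Entropic-Wasserstein barycenters: PDE characterization, regularity and CLT. arXiv:2012.10701.
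4. S. Chewi, T. Maunu, P. Rigollet and A. J. Stromme. Gradient descent algorithms for Bures–Wasserstein barycenters. arXiv:2001.01700.
5. G. Da Prato and A. Lunardi. On the Ornstein–Uhlenbeck operator in spaces of continuous functions. *J. Funct. Anal.* 131 (1995), 94–114.
6. D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. 2nd ed., Springer, 1983.
7. N. Gozlan, H. Malamut and I. Waldspurger. Functional inequalities along Wasserstein geodesics. arXiv:2609.39252.
8. B.-X. Han and Z.-N. Zhu. Sharp Poincaré interpolation along Wasserstein geodesics. arXiv:2607.10769.
9. T. Le Gouic and J.-M. Loubes. Existence and consistency of Wasserstein barycenters. *Probab. Theory Related Fields* 168 (2017), 901–917.
10. H. Malamut. Doctoral thesis, 2025, Proposition 10.8, as cited in [16].
11. T. Matsuda and T.-K. L. Wong. Shape-constrained density estimation with Wasserstein projection. arXiv:2603.08939.
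12. R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128 (1997), 153–179.
13. F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173 (2000), 361–400.
14. F. Santambrogio and X.-J. Wang. Convexity of the support of the displacement interpolation: counterexamples. *Appl. Math. Lett.* 58 (2016), 152–158.
15. C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.
16. M. Zobel and A. Munk. Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633.
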